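\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbf{E}}
\def\Pr{\mathbf{P}}
\def\Q{\mathbf{Q}}
\def\Reals{\mathbb{R}}
\def\1{{\mathbf 1}}
\def\cX{\mathcal{X}}
\def\deq{:=}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Majorizing Codes for Individual Hypotheses:\\ A Converse to Occam's Razor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hypothesis with short descriptions generalizes. This paper proves a converse for each individual hypothesis. For Bernoulli processes, and for empirical processes on a finite alphabet with rational probabilities, we determine the largest deviation that a given function can exhibit on a sample of bounded randomness deficiency. The formula holds up to factors independent of the sample size, the alphabet and the distribution, with an additive sup-norm term in the empirical case. It splits the function into pieces, which are charged by their Kolmogorov complexity, and a remainder, which is bounded without cancellation. The same formula is at least as good as every valid sample-independent bound that can be computed from above, up to the same additive term and a factor depending only on the program for that bound. The proof turns the decomposition theorems of Bednorz--Lata{\l}a and Bednorz--Martynek into codes that can be built one point at a time.
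\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)$ be an i.i.d.\ sample from a probability measure $P$ on a finite set $\Omega$, and for $f:\Omega\to\Reals$ let
\begin{align}\label{eq:emp}
S_X(f)\deq\sum_{i=1}^n\big(f(X_i)-Pf\big).
\end{align}
If $f$ is the loss of a hypothesis, then $S_X(f)/n$ is its training error minus its risk. A basic way to control this quantity for all hypotheses at once is Occam's razor \cite{BEHW}. If the functions $v$ in a countable family have codewords of lengths $\ell(v)\ge1$ in a prefix code, then, with probability at least $1/2$,
\begin{align}\label{eq:occam}
|S_X(v)|\lesssim\sqrt{\ell(v)}\,\|v\|_2+\ell(v)\|v\|_\infty\qquad\text{for all }v.
\end{align}
The norms are taken with respect to the measure $nP$, and $\lesssim$ hides a constant factor. Since $S_X$ is linear, one may also write $f$ as a sum of pieces and apply \eqref{eq:occam} to each. This is chaining. Maurer \cite{Maurer} and Chu and Raginsky \cite{CR} formulated it in terms of multiscale variable-length codes. The latter showed that such codes capture the expected supremum of a Gaussian process, and proposed to use them to study learning through the Minimum Description Length principle.

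These upper bounds hold for each point of the index set separately (see \cite{Xu} for their history and for further pointwise results). The matching lower bounds are of a different kind. The majorizing measure theorem \cite{Tal87} and its counterparts for Bernoulli processes \cite{BL} and empirical processes \cite{BM} concern the worst point of a set. The rate-distortion theorems of Liu \cite{Liu}, Zadik \cite{Zadik}, and Liu and Zadik \cite{LZ} concern the average point under a prescribed law. The converses to Occam's razor in \cite{BP,LTV} produce a compressing algorithm from a learning algorithm for a class. A question central to the description length approach remains: \textit{can a given hypothesis have a good generalization guarantee that no description of it explains?}

Any one function can be assigned a one-bit codeword, so the question requires a code fixed in advance. We use prefix Kolmogorov complexity $K$, conditional on $n$ and on $P$, whose values are assumed rational. For $m\ge1$, let $\cX_m$ be the set of samples that cannot be compressed by more than $m$ bits below their Shannon codelength, and let
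\begin{align}\label{eq:gap}
G_m(f)\deq\max_{x\in\cX_m}|S_x(f)|.
\end{align}
This is the most that $f$ can overfit on a typical sample. It refers to no class, prior or learning algorithm. Our main result is that, for each fixed $m$ and every $f$ with $Pf=0$,
\begin{align}\label{eq:main}
G_m(f)\lesssim\sigma(f)\lesssim G_m(f)+\|f\|_\infty,
\end{align}
with constants independent of $n$, $\Omega$, $P$ and $f$. Here
\begin{align*}
\sigma(f)=\inf\Big\{\sum_j|\lambda_j|\Big(\sqrt{K(v_j)}\|v_j\|_2+K(v_j)\|v_j\|_\infty\Big)+\|r\|_1+M(r):\ f=\sum_j\lambda_jv_j+r\Big\},
\end{align*}
and $M(r)$, defined in \eqref{eq:M}, measures the weight that $r$ can put on an incompressible set of exceptions. For a loss with values in $[0,1]$, \eqref{eq:main} determines the worst generalization gap on $\cX_m$ up to a constant factor and an additive $O(1/n)$.

More generally, $G_m(f)$ on the right of \eqref{eq:main} can be replaced by any valid bound that does not depend on the sample and can be computed from above. The constant then depends on the program for that bound (Theorem~\ref{thm:lower}). Every such guarantee, however it was derived, therefore forces the hypothesis to have good lossy descriptions at all scales (Corollary~\ref{cor:rd}). Bounds that depend on the sample or on the algorithm, such as sample compression and stability bounds, are not covered.

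The analogue of \eqref{eq:main} for Bernoulli processes holds without $M$ and without the sup-norm terms. It determines, up to constant factors, by how much the Hamming distance from a given string to the incompressible strings falls short of $n/2$ (Corollary~\ref{cor:hamming}). For empirical processes the remainder cannot be dispensed with: codes and Chernoff bounds alone may give order $n$ when the truth is $O(\log n)$ (Proposition~\ref{prop:need}).

We use the theorems of \cite{BL,BM} as black boxes. They do not yield \eqref{eq:main} directly, because the code that they provide depends on the whole index set. The set $\{f:G_m(f)<1\}$ is available only through an enumeration, with no signal that the enumeration is complete, so codewords must be issued irrevocably as the points appear. Online covering arguments of this type are known in algorithmic rate-distortion theory \cite{VV}, but they lose logarithmically many bits at each scale, which would make the constants depend on the dimension. The main new tool is an online encoder that loses only constant factors, for an arbitrary sequence of symmetric distortion measures (Theorem~\ref{thm:online}). The remainder is handled by an effective form of the minimum fragment argument of Park and Pham \cite{PP}.

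\section{Preliminaries}

\subsection{Universal codes and incompressible samples}

We treat two models together.
\begin{itemize}
\item In the \textit{Bernoulli model}, $\Omega=[n]$, $\nu$ is the counting measure, $X$ is uniform on $\{-1,1\}^n$, $S_X(f)\deq\sum_iX_if(i)$, and $H\deq\Reals^\Omega$.
\item In the \textit{empirical model}, $P$ has positive rational values on a finite set $\Omega$, $\nu\deq nP$, $S_X$ is given by \eqref{eq:emp}, and $H\deq\{f:Pf=0\}$.
\end{itemize}
In both, $\nu(\Omega)=n$, and $\|\cdot\|_p$ is the norm of $L^p(\nu)$. An \textit{instance} $\theta$ specifies the model, $n$, and (in the empirical model) $\Omega$ and $P$. All algorithms receive $\theta$ as an input. A real quantity is \textit{upper (lower) semicomputable} if a single algorithm enumerates the rationals above (below) it. A function is \textit{rational} if its values are, and $\log$ is the binary logarithm.

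Fix an optimal universal prefix machine, and let $K(w)\ge1$ be the length of the shortest program that outputs the finite object $w$ given $\theta$. From now on, the constant in $\lesssim$ may depend only on this machine and on whatever is listed in a subscript. It never depends on $\theta$. We write $\asymp$ when both $\lesssim$ and $\gtrsim$ hold.

We use the following standard facts \cite[Chs.~3--4]{LV}. The function $K$ is upper semicomputable and satisfies Kraft's inequality $\sum_w2^{-K(w)}\le1$. If a fixed algorithm computes $w$ from $w_1,\dots,w_k$, then $K(w)\lesssim\sum_iK(w_i)$. Finally, by the coding theorem, every lower semicomputable $q\ge0$ with $\sum_wq(w)\le1$ satisfies
\begin{align}\label{eq:coding}
q(w)\lesssim_q2^{-K(w)}.
\end{align}

The \textit{randomness deficiency} of a sample $x$ is $\delta(x)\deq\log\frac1{\Pr[X=x]}-K(x)$, and $\cX_m\deq\{x:\delta(x)\le m\}$ for integers $m\ge1$. We define $G_m$ by \eqref{eq:gap} in both models. Kraft's inequality gives
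\begin{align}\label{eq:typ}
\Pr[X\notin\cX_m]<2^{-m}.
\end{align}
A \textit{test} is a lower semicomputable function $\psi\ge0$ with $\E[\psi(X)]\le1$. Applying \eqref{eq:coding} to $q(x)=\psi(x)\Pr[X=x]$, we get
\begin{align}\label{eq:test}
\psi(x)\lesssim_\psi2^{\delta(x)}.
\end{align}

\subsection{Some facts about Bernoulli and empirical processes}

We need one deep result.

\begin{proposition}[Bednorz--Lata{\l}a, Bednorz--Martynek]\label{prop:offline}
In either model, let $F\subset H$ be finite and nonempty. There are sets $N_k\subset\Reals^\Omega$, $k\ge0$, with $1\le|N_k|\le2^{4^k}$, such that every $f\in F$ can be written as $f'+f''$ with
\begin{align*}
\sum_{k\ge0}2^k\min_{s\in N_k}\|f'-s\|_2+\|f''\|_1\lesssim\E\Big[\max_{g\in F}|S_X(g)|\Big].
\end{align*}
\end{proposition}

\noindent The usual statement is that $F\subset F'+F''$, where Talagrand's functional $\gamma_2(F',\|\cdot\|_2)$ and $\sup_{F''}\|\cdot\|_1$ are both bounded by a constant times the expectation on the right. The sets $N_k$ come from the even levels of an admissible sequence for $F'$. For the Bernoulli model this is the main theorem of \cite{BL} combined with \cite{Tal87}. For the empirical model it is part of the fundamental theorem of empirical processes \cite{BM}, \cite[Thm.~6.8.3]{Tal21}, which bounds the larger quantity $\E[\sup_{f\in F''}\sum_i|f(X_i)|]$.

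We will apply it to classes $F\subset H$ satisfying
\begin{align}\label{eq:unit}
\sup_{f\in F}\|f\|_\infty\le1,\qquad\Pr\Big[\sup_{f\in F}|S_X(f)|\le1\Big]\ge\frac12.
\end{align}

\begin{lemma}\label{lem:median}
If $F\subset H$ satisfies \eqref{eq:unit}, then $\sup_{f\in F}\|f\|_2\lesssim1$ and $\E[\sup_{f\in F}|S_X(f)|]\lesssim1$.
\end{lemma}
\begin{proof}
For $f\in F$, the variable $S_X(f)$ has variance $\|f\|_2^2$ and is a sum of independent centered terms bounded by $1$. The Berry--Esseen theorem gives $\frac12\le\Pr[|S_X(f)|\le1]\lesssim1/\|f\|_2$. Next, the supremum $Z$ in \eqref{eq:unit} satisfies ${\rm Var}[Z]\lesssim\E[Z]+\sup_F\|f\|_2^2$ \cite[Thm.~11.8]{BLM}. If $\E[Z]>1$, Chebyshev's inequality gives $(\E[Z]-1)^2\le2{\rm Var}[Z]\lesssim\E[Z]$.
\end{proof}

\noindent In the empirical model we also use the Gin\'e--Zinn inequality, which follows from symmetrization and contraction \cite[Lem.~6.3, Thm.~4.12]{LT}: for every bounded class $R$,
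\begin{align}\label{eq:GZ}
\E\Big[\sup_{r\in R}\sum_i|r(X_i)|\Big]\lesssim\sup_{r\in R}\|r\|_1+\E\Big[\sup_{r\in R}|S_X(r)|\Big].
\end{align}

\section{The upper bound}

For a rational function $v$ on $\Omega$, define its Occam cost by
\begin{align*}
\rho(v)\deq\begin{cases}\sqrt{K(v)}\,\|v\|_2&\text{in the Bernoulli model},\\ \sqrt{K(v)}\,\|v\|_2+K(v)\|v\|_\infty&\text{in the empirical model}.\end{cases}
\end{align*}
In the empirical model, a \textit{partial sample} is a set $z\subset[n]\times\Omega$ with at most one pair $(i,y)$ for each $i$. A sample $x$ is identified with $\{(i,x_i):i\in[n]\}$. Let $P(z)\deq\prod_{(i,y)\in z}P(y)=\Pr[z\subset X]$, and put
\begin{align}\label{eq:M}
\Lambda(z)\deq\sum_{\varnothing\ne\zeta\subset z}\frac{2^{-K(\zeta)}}{P(\zeta)},\qquad M(r)\deq\max_z\frac{\sum_{(i,y)\in z}|r(y)|}{1+\Lambda(z)}.
\end{align}
Thus $\Lambda(z)$ is large when parts of $z$ have descriptions that are short compared with their Shannon codelengths. In the Bernoulli model we set $M\equiv0$. In both models,
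\begin{align}\label{eq:sigma}
\sigma(f)\deq\inf\Big\{\sum_j|\lambda_j|\rho(v_j)+\|r\|_1+M(r):\ f=\sum_j\lambda_jv_j+r\Big\},
\end{align}
where the sums are finite, the $\lambda_j$ are real, and the $v_j$ are rational.

The functional $\sigma$ is a seminorm, and hence is continuous. It is upper semicomputable on rational functions, because $\rho$ and $M$ are, and because the infimum does not change if the $\lambda_j$ are required to be rational.

\begin{theorem}\label{thm:upper}
Let $m\ge1$ and $x\in\cX_m$. For every rational $v$,
\begin{align}\label{eq:piece}
|S_x(v)|\lesssim\sqrt{K(v)+m}\,\|v\|_2+(K(v)+m)\|v\|_\infty,
\end{align}
and the second term can be omitted in the Bernoulli model. Moreover, $|S_x(f)|\lesssim_m\sigma(f)$ for every $f$.
\end{theorem}
\begin{proof}
Let $b(v,k)\deq2\sqrt k\|v\|_2+2k\|v\|_\infty$, omitting the second term in the Bernoulli model. The inequalities of Bernstein and Hoeffding give $\Pr[|S_X(v)|>b(v,k)]\le2e^{-k}$. Since $\sum_{k\ge1}2(2/e)^k<6$, the function
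\begin{align*}
\psi(x)\deq\frac16\sum_v\sum_{k\ge1}2^{k-K(v)}\1\{|S_x(v)|>b(v,k)\}
\end{align*}
is a test. By \eqref{eq:test}, there is an integer $c$ such that $|S_x(v)|\le b(v,K(v)+m+c)$ for all $x\in\cX_m$ and all $v$. This proves \eqref{eq:piece}, and in particular $|S_x(v)|\lesssim m\rho(v)$.

It remains to bound $S_x(r)$ for the remainder $r$ in \eqref{eq:sigma}. In the Bernoulli model, $|S_x(r)|\le\|r\|_1$. In the empirical model, $\E[\Lambda(X)]=\sum_{\zeta\neq\varnothing}2^{-K(\zeta)}\le1$, so $\Lambda$ is a test and $\Lambda(x)\lesssim2^m$. Therefore
\begin{align*}
|S_x(r)|\le\|r\|_1+\sum_i|r(x_i)|\le\|r\|_1+(1+\Lambda(x))M(r)\lesssim_m\|r\|_1+M(r).
\end{align*}
Now use the linearity of $S_x$ and take the infimum.
\end{proof}

\section{The lower bound}

\subsection{Encoding a set one point at a time}

Let $U$ be a finite set, and let $d_0,\dots,d_\kappa:U\times U\to[0,\infty)$ be symmetric and zero on the diagonal. We assume no triangle inequality and no relation between different levels. For $p\ge1$, define
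\begin{align*}
d_k^{(p)}(s,t)\deq\min\Big\{\max_{1\le i\le p}d_k(s_{i-1},s_i):\ s_0=s,\ s_p=t,\ s_1,\dots,s_{p-1}\in U\Big\}.
\end{align*}
Then $d_k^{(p)}\le d_k$, and $d_k\le p\,d_k^{(p)}$ if $d_k$ is a metric. The distance from a point to a set is the minimum over the set. We say that $T\subset U$ \textit{has cost at most} $V$ if there are sets $N_k\subset U$ with $1\le|N_k|\le2^{4^k}$ and
\begin{align*}
\sum_{k=0}^\kappa d_k(t,N_k)\le V\qquad\text{for all }t\in T.
\end{align*}

\begin{theorem}\label{thm:online}
There is an algorithm with the following property. It is given $U$ and the integers $\lceil2^kd_k(s,t)/V\rceil$ for some $V>0$. It then receives, one at a time and in any order, the points of an unknown set $T$ of cost at most $V$. To each $t$ it assigns on arrival points $\pi_0(t),\dots,\pi_\kappa(t)\in T$, in such a way that
\begin{align*}
|\pi_k(T)|\le2^{4^{k+1}}\quad\text{for all }k,\qquad\sum_{k=0}^\kappa d_k^{(6)}(t,\pi_k(t))\le3V\quad\text{for all }t\in T.
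\end{align*}
\end{theorem}
\begin{proof}
Round $d_k$ up to a multiple of $2^{-k}V$. The cost of $T$ is then at most $3V$, and it suffices to prove the conclusion for the rounded functions.

The encoder sends each point down a tree. A node of depth $k$ is a sequence $w=(a_0,\dots,a_{k-1})$, and its budget is $V_w\deq3V-\sum_{l<k}a_l$. A \textit{plan} at $w$ for a set $A$ is a tuple $(N_k,\dots,N_\kappa)$ of subsets of $U$ with
\begin{align*}
1\le|N_l|\le2^{4^k+4^l},\qquad\sum_{l=k}^\kappa d_l(s,N_l)\le V_w\quad\text{for all }s\in A.
\end{align*}
A plan for $A$ is a plan for each subset of $A$. A new point $t$ starts at the root. When it reaches a node $w$ of depth $k\le\kappa$, the encoder computes
\begin{align}\label{eq:route}
a\deq\max d_k^{(3)}(t,N_k),
\end{align}
where the maximum is over all plans at $w$ for the points that have reached $w$ so far, including $t$. It then sends $t$ to the child $(w,a)$. Note that $a$ is a multiple of $2^{-k}V$ and that $0\le a\le V_w$.

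Let $T_w$ be the set of all points that ever reach $w$. We show by induction on the depth that every nonempty $T_w$ has a plan at $w$. This also shows, depth by depth, that \eqref{eq:route} is well defined. The claim holds at the root. Let $(N_l)$ be a plan for $T_w$ at a node of depth $k$, and let $A=T_{(w,a)}$ be nonempty. Cover $A$ by the sets
\begin{align*}
A'\deq\{t\in A:d_k(t,N_k)\ge a\},\qquad A_c\deq\{t\in A:d_k(t,c)<a\},\quad c\in N_k.
\end{align*}
On $A'$, the levels $l>k$ of the plan $(N_l)$ cost at most $V_w-a$.

If $A_c$ is nonempty, let $t^*$ be its last point to arrive, and let $(N_l^*)$ attain the maximum in \eqref{eq:route} for $t^*$. This is a plan at $w$ for $A_c$, since all of $A_c$ had arrived by then. Moreover, $d_k(t,N_k^*)\ge a$ for every $t\in A_c$. Otherwise, the path from $t^*$ to $c$ to $t$ to $N^*_k$ would give $d_k^{(3)}(t^*,N_k^*)<a$. So on $A_c$, the levels $l>k$ of $(N^*_l)$ cost at most $V_w-a$.

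We have found at most $2^{2\cdot4^k}+1$ plans. Their union at level $l>k$ has at most $2^{3\cdot4^k+1+4^l}\le2^{4^{k+1}+4^l}$ elements. These unions form a plan at $(w,a)$ for $A$, which completes the induction.

To define $\pi_k$, each node $(w,a)$ of depth $k+1$ keeps a list. When $t$ reaches it, $\pi_k(t)$ is the first listed point $s$ with $d_k^{(6)}(t,s)\le a$. If there is none, then $t$ is appended to the list and $\pi_k(t)\deq t$. The labels along a branch sum to at most $3V$, which gives the second assertion.

For the first, take a plan $(N_l)$ for $T_w$. It was among the plans considered in \eqref{eq:route} at every arrival, so each $t\in T_{(w,a)}$ has some $c\in N_k$ with $d_k^{(3)}(t,c)\le a$. Two listed points cannot share the same $c$, so the list has at most $2^{2\cdot4^k}$ entries. The label $a_l$ takes at most $2^{l+2}$ values, so there are at most $2^{(k+1)(k+4)/2}\le2^{2\cdot4^k}$ nodes of depth $k+1$. Multiplying the two bounds finishes the proof.
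\end{proof}

\subsection{From codes to decompositions}

An \textit{effective class} $F$ is an algorithm that, given $\theta$, enumerates a set $F_\theta$ of rational functions on $\Omega$. Let $\kappa\ge0$ be the least integer with $4^\kappa\ge n$, and define
\begin{align*}
\|h\|_{[k]}\deq\max\big\{2^k\|h\|_2,\,4^k\|h\|_\infty\big\},\qquad d_k(f,g)\deq\min_{A:\,\nu(A)\le4^k}\|(f-g)\1_{A^c}\|_{[k]}.
\end{align*}
The distortion at level $k$ ignores a set of measure $4^k$. These functions are not metrics, and closeness at one level says little about coarser levels. This is why we need Theorem~\ref{thm:online} in its full generality.

\begin{proposition}\label{prop:code}
Let $F$ be an effective class, and let $\theta$ be an instance at which $F_\theta\subset H$ satisfies \eqref{eq:unit}. For each $f\in F_\theta$ there are rational functions $g_k$, sets $A_k\subset\Omega$, and numbers $a_k$, $0\le k\le\kappa$, such that
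\begin{align}\label{eq:code}
K(g_k)\lesssim_F4^k,\qquad\nu(A_k)\le6\cdot4^k,\qquad\|(f-g_k)\1_{A_k^c}\|_{[k]}\le a_k,\qquad\sum_ka_k\lesssim1.
\end{align}
\end{proposition}
\begin{proof}
Let $U$ be the finite set of functions whose values are multiples of $1/n$ in $[-1,1]$. Let $\Pi:\Reals^\Omega\to U$ move each value to a nearest such multiple, with ties broken upward. We claim that $T\deq\Pi(F_\theta)$ has cost at most an absolute integer constant $V$.

Apply Lemma~\ref{lem:median} and Proposition~\ref{prop:offline} to a finite subset of $F_\theta$ whose image is $T$. Since $\|f-\Pi f\|_1\le1$, each $t\in T$ can be written as $f'+h$, where
\begin{align*}
\sum_k2^k\|f'-s_k\|_2+\|h\|_1\lesssim1
\end{align*}
for some $s_k\in N_k$. The set where $|f'-s_k|>2^{1-k}\|f'-s_k\|_2$ has measure at most $4^{k-1}$. Outside it, $f'-s_k$ has $\|\cdot\|_{[k]}$-norm at most $2^{k+1}\|f'-s_k\|_2$.

To treat $h$, let $\tau_k$ be the least $\tau\ge0$ with $\nu(|h|>\tau)\le4^{k-1}$. Decomposing $h$ along the sets $\{\tau_{l+1}<|h|\le\tau_l\}$, which have measure at most $4^l$, we obtain
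\begin{align*}
\sum_k\|h\1_{\{|h|\le\tau_k\}}\|_{[k]}\le\sum_k2^k\sum_{l\ge k}2^l\tau_l\le2\sum_l4^l\tau_l=2\int_0^\infty\sum_{l:\,\tau_l>\tau}4^l\,d\tau\le\frac{32}3\|h\|_1.
\end{align*}
The last step holds because $\tau_l>\tau$ implies $4^{l-1}<\nu(|h|>\tau)$. Discarding both exceptional sets gives $\sum_kd_k(t,s_k)\lesssim1$. Since $t\in U$, we have $|t-\Pi s_k|\le2|t-s_k|$ pointwise. So the sets $\Pi(N_k)$ prove the claim.

Now run the enumeration of $F_\theta$, feed each new value of $\Pi f$ to the encoder of Theorem~\ref{thm:online}, and let $g_k\deq\pi_k(\Pi f)$. The input of the encoder is computable from $\theta$, since $d_k^2$ takes rational values on $U$. The function $g_k$ is determined by the program $F$, the level $k$, and its rank, in order of appearance, among the distinct values of $\pi_k$. The rank takes $4^{k+1}$ bits, so $K(g_k)\lesssim_F4^k$.

Let $A_k$ be the union of the six exceptional sets along an optimal path from $\Pi f$ to $g_k$, and put
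\begin{align*}
a_k\deq6\,d_k^{(6)}(\Pi f,g_k)+\|f-\Pi f\|_{[k]}.
\end{align*}
The first terms sum to at most $18V$. The second is at most $\max\{2^k/\sqrt n,4^k/n\}$, which has a bounded sum over $k\le\kappa$.
\end{proof}

The sets $A_k$ need not have short descriptions. We remove them by a coordinatewise stopping argument due to Talagrand (see \cite[Ch.~9]{Tal21} and \cite{BL}).

\begin{lemma}\label{lem:split}
Under the assumptions of Proposition~\ref{prop:code}, every $f\in F_\theta$ can be written as $\sum_{k=0}^\kappa v_k+r$, where the $v_k$ are rational, $\sum_k\rho(v_k)\lesssim_F1$, and $\|r\|_1\lesssim1$.
\end{lemma}
\begin{proof}
Round each $a_k$ in \eqref{eq:code} up to a multiple of $2^{-k}$, so that $K(a_k)\lesssim k+1$. Put $g_{-1}\deq0$ and $A_{-1}\deq\varnothing$. By Lemma~\ref{lem:median}, $\|f\|_{[-1]}\le a_{-1}$ for an absolute integer constant $a_{-1}$. Put also $A_{\kappa+1}\deq\Omega$, $a_{\kappa+1}\deq0$, and $b_k\deq a_k+4a_{k-1}$ for $0\le k\le\kappa+1$.

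For $0\le k\le\kappa$, let $\Delta_k\deq g_k-g_{k-1}$. Outside $A_k\cup A_{k-1}$, it has $\|\cdot\|_{[k]}$-norm at most $b_k$. Hence
\begin{align*}
I_k\deq\{|\Delta_k|>4^{-k}b_k\}\subset A_k\cup A_{k-1}.
\end{align*}
Let $v_k$ vanish on $I_0\cup\dots\cup I_k$ and equal $\Delta_k$ elsewhere. It is computable from $(g_l,a_l)_{l\le k}$, so $K(v_k)\lesssim_F4^k$. We have $\|v_k\|_\infty\le4^{-k}b_k$. Since $\nu(A_k\cup A_{k-1})\le9\cdot4^k$, we also have $\|v_k\|_2\le4\cdot2^{-k}b_k$. Thus $\rho(v_k)\lesssim_Fb_k$.

To bound $r\deq f-\sum_kv_k$, fix $y\in\Omega$. Let $j$ be the first index with $y\in I_j$, or $j=\kappa+1$ if there is none. Then $r(y)=f(y)-g_{j-1}(y)$. Let $i\ge-1$ be the largest index below $j$ with $y\notin A_i$, so that $y\in A_k$ for $i<k<j$. We also have $y\in A_{i+1}$ when $i=j-1$, because $I_j\subset A_j\cup A_{j-1}$ and $A_{\kappa+1}=\Omega$. Therefore
\begin{align*}
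|r(y)|\le4^{-i}a_i+\sum_{i<k<j}4^{-k}b_k\le2\sum_{k=0}^{\kappa+1}4^{-k}b_k\1_{A_k}(y).
\end{align*}
Integration gives $\|r\|_1\le12\sum_kb_k\lesssim1$.
\end{proof}

\subsection{The remainder}

The next lemma concerns the empirical model. Its proof is the minimum fragment argument of Park and Pham \cite{PP}, with truncated weights as in \cite{BMM}. It is arranged so that a decoder can use the first certificate that it finds, without seeing the whole class. For $u:\Omega\to[0,\infty)$ and $W\subset\Gamma\deq[n]\times\Omega$, we write $u(W)\deq\sum_{(i,y)\in W}u(y)$.

\begin{lemma}\label{lem:rem}
Let $R$ be an effective class of functions with values in $[0,1]$. At every instance with $\E[\sup_{u\in R_\theta}\sum_iu(X_i)]\le1$, we have $M(u)\lesssim_R1$ for all $u\in R_\theta$.
\end{lemma}
\begin{proof}
Let $W\subset\Gamma$ contain each $(i,y)$ independently with probability $8P(y)/(1+8P(y))$. This is at most $1-e^{-8P(y)}$, so $W$ can be realized inside a Poisson process with intensity $8P(y)$ at $(i,y)$. The $\Omega$-coordinates of that process form an i.i.d.\ sample of ${\rm Poisson}(8n)$ size. Cutting it into blocks of length at most $n$ gives $\E[\sup_uu(W)]\le9$. Thus, with probability at least $1/2$, the set $W$ is \textit{light}, meaning that $u(W)\le18$ for all $u\in R_\theta$.

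A \textit{load} is a function $\varphi(i,y)=u(y)\1\{(i,y)\in z\}$ on $\Gamma$, where $u\in R_\theta$ and $z$ is a partial sample with $u(z)>36$. We regard functions on $\Gamma$ as measures. Given $Z\subset\Gamma$ and integers $t,j\ge0$, a \textit{certificate} for $(Z,t,j)$ is a load $\varphi$ together with a rational $\tau\ge0$, such that the \textit{head} $\{\varphi>\tau\}$ is a $j$-element subset of $Z$ and
\begin{align}\label{eq:cert}
(\varphi\wedge\tau)(Z)-t\tau\ge\tfrac12(\varphi\wedge\tau)(\Gamma).
\end{align}
Certificates can be enumerated. Let $\chi(Z,t,j)$ be the head of the first one found. It is undefined if there is none. Say that $W$ \textit{exposes} a partial sample $\zeta$ if $\zeta\cap W=\varnothing$ and $\zeta\subset\chi(W\cup\zeta,|\zeta|,j)$ for some $0\le j<2|\zeta|$. Such a $\zeta$ is nonempty.

We claim that if $u\in R_\theta$, $u(z)>36$, and $W$ is light, then $W$ exposes a subset of $z$. Consider the pairs $(\zeta,j)$ with $\zeta\subset z\setminus W$ for which $(W\cup\zeta,|\zeta|,j)$ has a certificate. There is one with $\zeta=z\setminus W$, given by the load of $(u,z)$ and $\tau=0$. Choose a pair with the least $j$ and, subject to this, the least $|\zeta|$. Let $(\varphi,\tau)$ be its first certificate, with head $D$.

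Deleting from $\zeta$ a point outside $D$ would preserve \eqref{eq:cert}, since the first term drops by at most $\tau$ and $t$ drops by one. Hence $\zeta\subset D$, and so $\zeta=D\setminus W$. Now \eqref{eq:cert} says that $\beta(\tau)\ge0$, where
\begin{align*}
\beta(s)\deq(\varphi\wedge s)(W)-\tfrac12(\varphi\wedge s)(\Gamma).
\end{align*}
As $W$ is light, $\beta(s)<0$ for $s\ge\max\varphi$, so $D$ is nonempty. Let $\tau'\deq\min_D\varphi$. On $[\tau,\tau']$, the slope of $\beta$ is $|D\cap W|-j/2=j/2-|\zeta|$. If $j\ge2|\zeta|$, then $\beta(\tau')\ge0$. In that case $(\varphi,\tau')$ is a certificate for the choice $\{\varphi>\tau'\}\setminus W\subset\zeta$, and its head is smaller than $D$. This contradicts the minimality of $j$. So $j<2|\zeta|$, and the claim follows.

Let $q(\zeta)\deq P(\zeta)\Pr[W\text{ exposes }\zeta]$, which is lower semicomputable. If $\zeta\subset Z$ and $|\zeta|=t$, then $P(\zeta)\Pr[W=Z\setminus\zeta]=8^{-t}\Pr[W=Z]$. Summing over $Z=W\cup\zeta$, we get
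\begin{align*}
\sum_{|\zeta|=t}q(\zeta)\le8^{-t}\sum_Z\Pr[W=Z]\sum_{j<2t}2^j\le2^{-t}.
\end{align*}
This estimate holds at every instance, so \eqref{eq:coding} applies to $q$. Together with the claim, it shows that $u(z)>36$ implies
\begin{align*}
\Lambda(z)\gtrsim_R\sum_{\zeta\subset z}\Pr[W\text{ exposes }\zeta]\ge\frac12.
\end{align*}
Since $u\le1$, an arbitrary partial sample $z$ contains $\lfloor u(z)/37\rfloor$ disjoint parts of weight more than $36$. Their contributions to $\Lambda(z)$ add up, so $u(z)\lesssim_R1+\Lambda(z)$.
\end{proof}

\subsection{The converse to Occam's razor}

An \textit{effective bound} $B$ assigns to each instance and each rational $f\in H$ an upper semicomputable value $B(f)\in[0,\infty]$. It is \textit{valid} at an instance if
\begin{align*}
\Pr\big[\,|S_X(f)|\le B(f)\text{ for all rational }f\in H\,\big]\ge\tfrac12.
\end{align*}
The bound may depend on $n$ and $P$, but not on the sample. A uniform bound for an enumerable class is covered by setting $B=\infty$ outside the class. By Theorem~\ref{thm:upper} and \eqref{eq:typ}, a constant multiple of $\sigma$ is an effective bound that is valid at every instance.

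\begin{theorem}\label{thm:lower}
Let $B$ be an effective bound. At every instance of either model at which $B$ is valid, and for every rational $f\in H$,
\begin{align*}
\sigma(f)\lesssim_BB(f)+\|f\|_\infty.
\end{align*}
\end{theorem}
\begin{proof}
The class
\begin{align}\label{eq:FB}
F_\theta\deq\big\{f/a:\ f\in H\text{ and }a\text{ rational},\ a>\max\{B(f),\|f\|_\infty\}\big\}
\end{align}
is effective, and it satisfies \eqref{eq:unit} wherever $B$ is valid. Since $\sigma$ is homogeneous, it suffices to show that $\sigma\lesssim_B1$ on $F_\theta$. In the Bernoulli model this is Lemma~\ref{lem:split}.

In the empirical model, let $C$ be an integer, depending only on $B$ and the machine, that exceeds both bounds in Lemma~\ref{lem:split}. Let $R_\theta$ consist of all $r=f-\sum_jv_j$ with $f\in F_\theta$, rational $v_j$, $\sum_j\rho(v_j)<C$, and $\|r\|_1<C$. This class is effective, because $\rho$ is upper semicomputable. It contains all the remainders produced by Lemma~\ref{lem:split}, and its members satisfy $\|r\|_\infty\le1+C$.

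By \eqref{eq:piece}, $|S_X(v)|\lesssim\max\{1,\delta(X)\}\rho(v)$ for all $v$, and $\E[\max\{1,\delta(X)\}]\lesssim1$ by \eqref{eq:typ}. With Lemma~\ref{lem:median}, this gives $\E[\sup_{r\in R_\theta}|S_X(r)|]\lesssim C$. Then \eqref{eq:GZ} gives $\E[\sup_{r\in R_\theta}\sum_i|r(X_i)|]\lesssim C$. Thus Lemma~\ref{lem:rem} applies to $\{|r|/C':r\in R_\theta\}$ for an integer $C'$ that does not depend on $\theta$, and $M(r)\lesssim_B1$ on $R_\theta$.
\end{proof}

\begin{corollary}\label{cor:main}
In either model, for every $m\ge1$ and every $f\in H$,
\begin{align*}
G_m(f)\lesssim_m\sigma(f)\lesssim G_m(f)+\|f\|_\infty.
\end{align*}
In the Bernoulli model the term $\|f\|_\infty$ can be omitted.
\end{corollary}
\begin{proof}
The first inequality is Theorem~\ref{thm:upper}. The complement of $\cX_1$ is enumerable, so $G_1$ is an effective bound, and it is valid by \eqref{eq:typ}. Since $G_1\le G_m$, Theorem~\ref{thm:lower} gives the second inequality for rational $f$, and continuity extends it to $H$.

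In the Bernoulli model, conditioning on all signs except that of a largest coordinate shows that $\Pr[|S_X(f)|\ge\|f\|_\infty]\ge1/2$. This event meets $\cX_1$, so $G_1(f)\ge\|f\|_\infty$.
\end{proof}

\section{Some consequences}

We first state the converse in rate-distortion terms. Let $D_f(k)$ be the infimum of $\|(f-h)\1_{A^c}\|_2$ over all sets $A$ with $\nu(A)\le k$, and over all $h$ that are zero or a real multiple of a rational function of complexity at most $k$.

\begin{corollary}\label{cor:rd}
Under the assumptions of Theorem~\ref{thm:lower},
\begin{align*}
\sum_{k\ge1}\frac{D_f(k)}{\sqrt k}\lesssim_BB(f)+\|f\|_\infty.
\end{align*}
\end{corollary}
\begin{proof}
By homogeneity, it suffices to bound the sum for $f$ in the class \eqref{eq:FB}. Choose an integer $C\ge6$ with $K(g_l)\le C4^l$ in \eqref{eq:code}. For $C4^l\le k<C4^{l+1}$ we have $D_f(k)\le2^{-l}a_l$, so these $k$ contribute at most $4\sqrt Ca_l$. For $k<C$, use $D_f(k)\le\|f\|_2\lesssim1$. For $k\ge n$, $D_f(k)=0$.
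\end{proof}

Next, let $d_{\rm H}$ be the Hamming distance on $\{-1,1\}^n$, and let
\begin{align*}
K_r(t)\deq\min\{K(g):g\in\{-1,1\}^n,\ d_{\rm H}(t,g)\le r\}
\end{align*}
be the algorithmic rate-distortion function of a string $t$ \cite{VV}. Kozachinskiy and Vereshchagin \cite{KV} studied the opposite quantity, the maximal complexity in a ball around $t$, and found its possible values given the radius and the complexity of $t$. The following result relates the two quantities for each string. It locates the radius $r$ at which the maximal complexity reaches $n-m$, up to a constant factor in $n/2-r$.

\begin{corollary}\label{cor:hamming}
In the Bernoulli model, there is a constant $m_0$ such that, for all $m_0\le m\le n$ and all $t\in\{-1,1\}^n$,
\begin{align*}
\frac n2-d_{\rm H}(t,\cX_m)\asymp\sqrt{nm}+\sum_{r=1}^n\min\Big\{1,\sqrt{K_r(t)/r}\Big\}.
\end{align*}
\end{corollary}
\begin{proof}
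The left side equals $\frac12\max_{x\in\cX_m}S_x(t)$. Denote the summand by $w(r)$. It is nonincreasing in $r$.

For the upper bound, let $g_j$ attain $K_{4^j}(t)$ for $0\le j\le\kappa$, so that $K(g_\kappa)\lesssim1$. Let $j_0$ be the least $j<\kappa$ with $K_{4^j}(t)\le4^j$, or $j_0=\kappa$ if there is none. Write
\begin{align*}
t=(t-g_{j_0})+\sum_{j_0\le j<\kappa}(g_j-g_{j+1})+g_\kappa.
\end{align*}
The first term has $\ell^1$-norm at most $2\cdot4^{j_0}$. The $j$th difference has $\ell^2$-norm $\lesssim2^j$ and complexity $\lesssim K_{4^j}(t)$. By \eqref{eq:piece}, every $x\in\cX_m$ satisfies
\begin{align*}
S_x(t)\lesssim4^{j_0}+\sum_{j_0\le j<\kappa}4^jw(4^j)+\sqrt{nm}.
\end{align*}
This suffices, because $w(4^{j_0-1})=1$ if $j_0>0$, and $\sum_{j<\kappa}4^jw(4^j)\lesssim\sum_{r\le n}w(r)$.

For the lower bound, the standard lower estimate for binomial tails gives $\Pr[S_X(t)\ge c\sqrt{nm}]\ge2^{-m}$ for a small absolute $c>0$ and large $m_0$. By \eqref{eq:typ}, this accounts for the term $\sqrt{nm}$. If $m_0$ is large, then $\cX_m$ also contains $\cX_1\cup(-\cX_1)$, so the left side is at least $G_1(t)/2$. Put $D_l\deq D_t(4^l)$. Corollary~\ref{cor:rd} with $B=G_1$ gives $\sum_l2^lD_l\lesssim G_1(t)$.

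Taking the signs of an optimal approximant shows that $K_r(t)\lesssim4^l$ whenever $r\ge4^l+D_l^2$. Let $l_0$ be the least $l$ with $D_l\le2^l$. The terms $w(r)$ with $r\le2\cdot4^{l_0}$ sum to at most $2$ if $l_0=0$, and to at most $8\cdot2^{l_0-1}D_{l_0-1}$ otherwise. For larger $r$, let $l\le l_0$ be the least index with $2D_l^2\le r$. Then $w(r)\lesssim2^l/\sqrt r$, and $r<2D_{l-1}^2$ if $l>0$. Summing over $r$ for each $l$ gives $\sum_{r\le n}w(r)\lesssim\sqrt n+\sum_l2^lD_l$, as required.
\end{proof}

Finally, one might hope to eliminate the remainder in \eqref{eq:sigma} by replacing Bernstein's inequality with the exact Chernoff bound, that is, by using the cost
\begin{align*}
\rho^*(v)\deq\inf_{s>0}\frac{K(v)+\ln\E[\cosh(sS_X(v))]}s.
\end{align*}
This fails, even for indicator functions.

\begin{proposition}\label{prop:need}
Fix $m\ge1$. For all large $n$, there are an instance of the empirical model and a set $A\subset\Omega$ such that $f=\1_A-P(A)$ has $G_m(f)\lesssim\log n$, while every representation $f=\sum_j\lambda_jv_j$ with rational $v_j$ has $\sum_j|\lambda_j|\rho^*(v_j)\ge n/16$.
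\end{proposition}
\begin{proof}
Let $P$ be uniform on $\Omega=\mathbb F_2^d$ with $d=2n^2$. For $k\le n$, let $O_k$ be the event that $X_i\cdot X_j=0$ for all $i<j\le k$. Expand $2^{\binom k2}\1_{O_k}=\prod_{i<j}(1+(-1)^{X_i\cdot X_j})$ as a sum over graphs on $[k]$, and integrate against $\prod_{i\le k}g(X_i)$, where $g\ge0$. For a nonempty graph, condition on all variables except the two ends of one edge. The Hadamard matrix has norm $2^{d/2}$, so this graph contributes at most $2^{-d/2}(Pg^2)^{k/2}$ in absolute value. Hence, for $n\ge2$,
\begin{align}\label{eq:had}
\Big|2^{\binom k2}\E\Big[\1_{O_k}\prod_{i\le k}g(X_i)\Big]-(Pg)^k\Big|\le\tfrac14(Pg^2)^{k/2}.
\end{align}

Let $\Q$ be the law of $X$ given $O_n$. Using \eqref{eq:had} with $g=1$ and with $g=e^{\pm s(v-Pv)/2}$, we get
\begin{align*}
\E_\Q[\cosh(sS_X(v)/2)]\le2\big(\E[\cosh(sS_X(v))]\big)^{1/2}.
\end{align*}
For $a>8\rho^*(v)$, choose $s$ with $sa\ge8K(v)+\ln\E[\cosh(sS_X(v))]$. Markov's inequality then gives $\Q[|S_X(v)|>a]\le4e^{-4K(v)}$. Let $a$ decrease to $8\rho^*(v)$, and note that $\sum_v4e^{-4K(v)}\le8e^{-4}<1$. So there is a sample $x$ with pairwise orthogonal entries such that $|S_x(v)|\le8\rho^*(v)$ for all $v$. Let $A$ be the set of its entries. Then $S_x(f)=n-nP(A)\ge n/2$, which proves the second assertion.

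Let $k\deq\lceil4\log n\rceil$, and let $E$ be the event that the sample has a repeated entry or $k$ pairwise orthogonal entries. By \eqref{eq:had},
\begin{align*}
\Pr[E]\le n^22^{-d}+\tfrac54n^k2^{-\binom k2}\le1/n
\end{align*}
for large $n$. The function equal to $\1_E/\Pr[E]$ at these instances, and to zero at all others, is a test. By \eqref{eq:test}, $\cX_m$ misses $E$ once $n$ is large. A sample outside $E$ has fewer than $k$ entries in $A$, and $nP(A)\le1$. Thus $G_m(f)\le k$.
\end{proof}

\end{document}
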